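\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\rmax}{\rset_{\max}}
\newcommand{\rmin}{\rset_{\min}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cle}{\preccurlyeq}
\newcommand{\cge}{\succcurlyeq}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\X}{\mathbf X}
\newcommand{\bb}{\mathbf b}
\newcommand{\x}{\mathbf x}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\newcommand{\lB}{\underline{B}}
\newcommand{\uB}{\overline{B}}
\newcommand{\lb}{\underline{b}}
\newcommand{\ub}{\overline{b}}
\newcommand{\lx}{\underline{x}}
\newcommand{\ux}{\overline{x}}
\newcommand{\ua}{\overline{a}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem*{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
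\newtheorem{remark}{Remark}[section]

\title{Interval Bellman Equations with Constraints\\ and Divisible Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Litvinov and Sobolevski\u\i, the exact interval hull of the
minimal solutions of an interval Bellman equation $X=\A X\oplus\B$ can be
found in polynomially many operations. We determine how far this theorem
extends when $X$ must also lie in a given interval. An idempotent semiring
is called divisible if $y\cle x$ implies $y=cx$ for some $c\cle\1$. If $X$ is
a column and the semiring is divisible and $b$-complete, then the constrained
solution set is empty or has a greatest element, which is found in $O(n^3)$
operations. The whole hull is then computed in polynomially many operations
over finite semirings and over a class of linearly ordered ones that includes
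the max-plus and max-min algebras. If the semiring is not divisible, or if $X$
has more than one column, even consistency of the constraints is $NP$-hard.
Neither commutativity nor finiteness is assumed. The classification is also
extended to finite positive semirings.
\end{abstract}

\noindent\textbf{MSC codes:} 65G40, 16Y60, 15A80, 06F05, 68Q17

\section*{Introduction}

Shortest paths, widest paths and many other problems of dynamic programming
are instances of one linear equation $X=AX\oplus B$ over an idempotent
semiring, the \emph{discrete stationary Bellman equation} (see, e.g.,
\cite{Carre,BCOQ}). The optimal values form its minimal solution $A^*B$. When
the data are only known to lie in intervals $\A$ and $\B$, the possible
minimal solutions form a set $\Sigma(\A,\B)$. G.~L.~Litvinov and
A.~N.~Sobolevski\u\i\ \cite{LS,LSDAN} proved that the least interval
containing this set, its \emph{hull}, is obtained by solving two point
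equations. In interval algebra over the real field the corresponding problem
is $NP$-hard \cite{KLRK}.

That theorem bounds each entry of the solution separately. It says nothing
about which values can occur together. This question arises as soon as some
entries have been measured or have to meet deadlines. One is then given a
third interval matrix $\X$, and the object of interest is the
\emph{constrained solution set} $\Sigma(\A,\B)\cap\X$. Its hull may be much
smaller than the intersection of $\X$ with the hull of $\Sigma(\A,\B)$, and
its bounds need not come from the bounds of $\A$ and $\B$.

We show that the constrained problem is governed by one algebraic condition.
Call a semiring \emph{divisible} if $y\cle x$ implies $y=c\odot x$ for some
$c\cle\1$. Our main result (theorem~\ref{t:main}) is that \emph{over a
$b$-complete idempotent semiring, every nonempty constrained solution set has
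a greatest element if and only if the semiring is divisible and the unknown is
a single column. In this case emptiness is decided and the greatest element is
found in $O(n^3)$ operations, where $n$ is the order of $\A$; in every other
case it is $NP$-hard to decide whether the set is nonempty.} In the tractable
case we also compute the lower bound of the hull, provided that the semiring
is finite, or is linearly ordered and has least quotients. Thus the theorem of
\cite{LS} extends, for one column, to arbitrary interval constraints over the
max-plus and max-min algebras. On the other hand, adjoining $+\infty$ to the
max-plus algebra makes the problem $NP$-hard.

Much of the later work on idempotent interval systems concerns equations in
which no minimality is required. Solvability of interval systems $Ax=b$ was
studied by K.~Cechl\'arov\'a and R.~A.~Cuninghame-Green \cite{CCG} and, with
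interval bounds on $x$ in the max-min case, by H.~My\v{s}kov\'a
\cite{Myskova}. Their solution sets for continuous triangular norms were
described in \cite{WFN}. L.~Hardouin et al.\ \cite{HCLL} developed residuation
in the interval semirings of \cite{LS}. The closest predecessors of our
results concern the semiring $\rmin$. There, prescribing some entries of the
minimal solution is the \emph{inverse shortest path lengths problem}, which is
$NP$-hard in general and has polynomial single-source cases; see S.~P.~Fekete
et al.\ \cite{FHKM} and T.~Cui and D.~S.~Hochbaum \cite{CH}. For that
semiring, these papers anticipate the contrast between one column and several.

Two further ideas are borrowed. Divisibility is a standard axiom in the theory
of residuated lattices \cite{GJKO}. The principle that closure of solution
sets under a semilattice operation leads to efficient algorithms comes from
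constraint satisfaction \cite{JCG}. The dichotomy theorem of that theory
\cite{Bulatov,Zhuk} does not apply to our problem as it stands, since the
semiring may be infinite and minimality of a solution is not a local
constraint. Our proofs do not use it.

The material is arranged in five sections.

The first section introduces divisible semirings and gives examples. The
second recalls the Bellman equation and describes its solution set.

The main results are in the next two sections. In the third section we compute
the upper (subsection~\ref{s:upper}) and the lower (subsection~\ref{s:lower})
bound of a constrained solution set. In the fourth we prove $NP$-hardness in
all remaining cases and state the resulting criterion
(subsection~\ref{s:criterion}).

The fifth section carries the classification over to finite positive
semirings.

\section{Divisible semirings}

\subsection{Basic definitions}\label{s:defs}

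All semirings have a zero $\0$ and a unity $\1\neq\0$. Multiplication need not
be commutative, and we write $xy$ for $x\odot y$. In sections 1--4 the
semiring $S$ is \emph{idempotent}, that is, $x\oplus x=x$. It carries the
canonical order, in which $x\cle y$ means $x\oplus y=y$, and both operations
are monotone. Matrices are ordered entrywise; $O$ and $E$ denote the zero and
the unit matrix. We shall often use the fact that \emph{deleting a factor
$c\cle\1$ from a product cannot decrease the product}.

The semiring is \emph{$b$-complete} if every subset bounded from above has a
supremum and multiplication distributes over these suprema on both sides.
Every nonempty subset then has an infimum; we write $x\wedge y$ for
$\inf\{x,y\}$. Moreover, for all $a,u,w\in S$ the sets
\[
 \{\,z\cle w\mid az\cle u\,\},\qquad \{\,z\cle w\mid za\cle u\,\}
\]
have greatest elements, called \emph{residuals}. For $a=\1$ both residuals
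equal $u\wedge w$.

By an \emph{operation} we mean an addition, a multiplication, a comparison, or
the computation of a residual. In a fixed finite semiring each of these takes
constant time. In the max-plus and max-min algebras each reduces to a bounded
number of additions, subtractions and comparisons of numbers.

A semiring $S$ is called \emph{divisible} (on the left) if
\begin{equation}\label{e:div}
 y\cle x\quad\Longrightarrow\quad y=cx\ \text{ for some } c\cle\1.
\end{equation}
If $S$ is also $b$-complete, one may take the greatest $c\cle\1$ with
$cx\cle y$, so the factor is found in one operation.

We say that a linearly ordered semiring \emph{has least quotients} if every
nonempty set of the form $\{\,z\mid az\cge t\,\}$ has a least element
$\varphi(a,t)$. In such a semiring, computing $\varphi(a,t)$, or finding that
it is undefined, also counts as an operation.

\subsection{Examples of divisible and nondivisible semirings}

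\begin{example}
Every idempotent semifield is divisible: take $c=yx^{-1}$ if $x\neq\0$. This
covers $\rmax=(\rset\cup\{-\infty\},\max,+)$ and
$\rmin=(\rset\cup\{+\infty\},\min,+)$. Both are $b$-complete and have least
quotients.
\end{example}

\begin{example}
A bounded distributive lattice with $\oplus=\vee$ and $\odot=\wedge$ is
divisible: take $c=y$. In particular, so is the max-min algebra on
$\rset\cup\{\pm\infty\}$, which is $b$-complete and has least quotients.
\end{example}

\begin{example}
The real interval $[0,1]$, with $\oplus=\max$ and a left-continuous triangular
norm as multiplication, is a $b$-complete semiring. It is divisible iff each
monotone map $c\mapsto c\odot x$ takes all values in $[0,x]$, that is, iff the
norm is continuous. In this case it has least quotients.
\end{example}

\begin{example}
The chain $\0\prec b\prec a\prec\1$ with $aa=a$, $ba=b$ and $ab=bb=\0$ is a
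noncommutative divisible semiring.
\end{example}

\begin{example}
The completion $\rmax\cup\{\infty\}$ is not divisible, since
$c\odot\infty\in\{\0,\infty\}$ for all $c$. The semiring of languages over a
nonempty alphabet is not divisible, since $\0$ and $\1$ are its only elements
below $\1$. The semiring of ideals of an integral domain is divisible iff the
domain is a Dedekind domain or a field.
\end{example}

\section{The interval Bellman equation}

In this section and the next one, $S$ is $b$-complete.

\subsection{Known results}

Let $A=(a_{ij})\in\Mat_{nn}(S)$. A \emph{path} is a sequence of nodes
$(i_0,\dots,i_m)$ from $\{1,\dots,n\}$. Its \emph{weight} is
$a_{i_0i_1}\cdots a_{i_{m-1}i_m}$, or $\1$ if $m=0$. The path is \emph{simple}
if its nodes are distinct, and \emph{closed} if $m\geqslant1$ and $i_0=i_m$.
The matrix $A$ is \emph{semi-definite} if every closed path has weight
$\cle\1$.

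The \emph{closure} $A^*=E\oplus A\oplus A^2\oplus\dotsb$ exists when the
powers of $A$ are bounded. In that case $A^*A^*=A^*$, and for
$B\in\Mat_{ns}(S)$ the matrix $A^*B$ is the supremum of the iterates of
$X\mapsto AX\oplus B$ started at $O$. It satisfies $X=AX\oplus B$, it depends
monotonically on $A$ and $B$, and
\begin{equation}\label{e:least}
 AX\oplus B\cle X\quad\Longrightarrow\quad A^*B\cle X.
\end{equation}

\begin{thm}[Carr\'e \cite{Carre}]\label{t:carre}
If $A$ is semi-definite, then $A^*$ exists, and its $(i,j)$ entry is the sum
of the weights of the simple paths from $i$ to $j$. It can be computed by
elimination in $O(n^3)$ operations.
\end{thm}

Commutativity plays no role here: removing a closed part of a path deletes a
factor $\cle\1$ from its weight.

An \emph{interval matrix} is a set
$\A=[\lA,\uA]=\{\,A\mid\lA\cle A\cle\uA\,\}$ with $\lA\cle\uA$. All such
intervals are allowed, so in the terminology of \cite{LS} we work in the weak
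interval extension. Let $\A$ be of size $n\times n$ and $\B$ of size
$n\times s$. As in \cite{LS}, \emph{we always assume that $\uA^*$ exists}. The
united minimal solution set is
\[
 \Sigma(\A,\B)=\{\,A^*B\mid A\in\A,\ B\in\B\,\}.
\]
The \emph{hull} of a nonempty bounded set of matrices is the interval between
its infimum and its supremum. The hull of the empty set is empty.

\begin{thm}[Litvinov, Sobolevski\u\i]\label{t:LS}
The hull of $\Sigma(\A,\B)$ is $[\lA^*\lB,\uA^*\uB]$, and both bounds belong
to $\Sigma(\A,\B)$.
\end{thm}

See \cite{LS}, Theorem~4 of the arXiv version.

\subsection{The solution set and constraints}

We first separate the roles of the lower and the upper data. Put
\[
 \Sigma_0=\{\,A^*B\mid A\cle\uA,\ B\cle\uB\,\}.
\]

\begin{lm}\label{l:lower}
$\Sigma(\A,\B)=\{\,X\in\Sigma_0\mid\lA X\oplus\lB\cle X\,\}$.
\end{lm}

\begin{proof}
If $X=A^*B$ with $A\in\A$ and $B\in\B$, then
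$\lA X\oplus\lB\cle AX\oplus B=X$. Conversely, let $X=A^*B$ with $A\cle\uA$,
$B\cle\uB$ and $\lA X\oplus\lB\cle X$. The matrices $A'=A\oplus\lA\in\A$ and
$B'=B\oplus\lB\in\B$ satisfy $A'X\oplus B'=X$. By \eqref{e:least} and
monotonicity, $(A')^*B'\cle X=A^*B\cle(A')^*B'$.
\end{proof}

A completely specified matrix $X$ can be tested by passing to the greatest
data compatible with it. This is a familiar use of residuation; compare the
test for possible eigenvectors in \cite{Cechlarova}. Let $A_X$ be the greatest
matrix $A\cle\uA$ with $AX\cle X$ (its entries are infima of residuals), and
let $B_X=\uB\wedge X$.

\begin{prop}\label{p:point}
A matrix $X$ belongs to $\Sigma(\A,\B)$ iff $\lA X\oplus\lB\cle X$ and
$A_X^*B_X=X$.
\end{prop}

\begin{proof}
By \eqref{e:least}, $A_X^*B_X\cle X$. If $X=A^*B$ with $A\cle\uA$ and
$B\cle\uB$, then $A\cle A_X$ and $B\cle B_X$, so $X\cle A_X^*B_X$. Thus
$X\in\Sigma_0$ iff $A_X^*B_X=X$, and lemma~\ref{l:lower} applies.
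\end{proof}

Now let $\X$ be an interval matrix of size $n\times s$, and consider the
\emph{constrained solution set} $\Sigma(\A,\B)\cap\X$. Theorem~\ref{t:LS} and
proposition~\ref{p:point} treat its two extreme cases, in which $\X$ imposes
no restriction or is a single point.

\begin{example}\label{e:small}
In $\rmax$ consider the system
\[
 x_1=a+\max(x_2,x_3),\qquad x_2=b_2,\qquad x_3=b_3,
\]
first with $a=0$ and with $b_2,b_3$ ranging over the real interval $[0,5]$.
Under the constraint $x_1=3$ the hull is $[3,3]\times[0,3]\times[0,3]$,
whereas theorem~\ref{t:LS} only gives $x_2,x_3\in[0,5]$. The upper bound
$(3,3,3)$ is a solution, but it requires interior values of $b_2$ and $b_3$.
The lower bound $(3,0,0)$ is not a solution. With $a=4$ the same constraint is
inconsistent.
\end{example}

\section{Exact interval estimates under constraints}

Throughout this section $S$ is divisible and $s=1$. We write $\bb=[\lb,\ub]$
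and $\x=[\lx,\ux]$ in place of $\B$ and $\X$.

\subsection{Raising one coordinate of a minimal solution}

\begin{lm}\label{l:div}
\textup{(a)} $(y\oplus z)\wedge u=(y\wedge u)\oplus(z\wedge u)$ for all
$y,z,u\in S$.

\textup{(b)} If $A^*$ exists, then $A$ is semi-definite.
\end{lm}

\begin{proof}
(a) The left-hand side equals $c(y\oplus z)=cy\oplus cz$ for some $c\cle\1$.
Here $cy\cle y\wedge u$ and $cz\cle z\wedge u$. The opposite inequality is
clear.

(b) Let $d=(A^*)_{ii}$. Then $\1\cle d$ and $dd\cle(A^*A^*)_{ii}=d$, so
$dd=d$. Write $\1=cd$. We get $d=cdd=cd=\1$, and $d$ bounds the weight of
every closed path starting at $i$.
\end{proof}

Hence all matrices $A\cle\uA$ are semi-definite.

The next lemma is the key step. Increasing the weights of the arcs that leave
a node raises the value at this node. We compensate by decreasing the weights
of the arcs that enter it, and we must check that the new solution is still
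minimal.

\begin{lm}\label{l:raise}
Let $x\in\Sigma_0$ and $x_i\cle t\cle(\uA x\oplus\ub)_i$. Then the vector $x'$
obtained from $x$ by replacing $x_i$ with $t$ belongs to $\Sigma_0$. Data
realizing $x'$ are obtained from data realizing $x$ in $O(n)$ operations.
\end{lm}

\begin{proof}
Let $x=A^*b$ with $A\cle\uA$ and $b\cle\ub$. Choose $c,d\cle\1$ such that
\[
 x_i=ct,\qquad t=d\,(\uA x\oplus\ub)_i .
\]
Form $G$ and $b'$ from $A$ and $b$ by adding $d\,\ua_{ij}$ to $a_{ij}$ for all
$j$, and $d\,\ub_i$ to $b_i$. Then
\[
 A\cle G\cle\uA,\qquad b\cle b'\cle\ub,\qquad Gx\oplus b'=x'.
\]
Let $C$ be the diagonal matrix with $c$ in position $i$ and $\1$ in the other
diagonal positions. Put $A'=GC\cle\uA$ and $y=(A')^*b'$. We claim that $y=x'$.

Since $Cx'=x$, we have $A'x'\oplus b'=x'$, and so $y\cle x'$.

A simple path starting at $i$ has no arc entering $i$, so it has the same
weight for $A'$ as for $G$. By theorem~\ref{t:carre}, $y_i=(G^*b')_i$.
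Furthermore, $G^*b'\cge A^*b=x$, whence
\[
 G^*b'=G(G^*b')\oplus b'\cge Gx\oplus b'=x'.
\]
It follows that $y_i=t$.

Finally, let $w=Cy$. Then $w\cle Cx'=x$ and $w_i=ct=x_i$. Therefore
\[
 (Aw\oplus b)_i\cle(Ax\oplus b)_i=x_i=w_i .
\]
For $k\neq i$ we have
$(Aw\oplus b)_k=(Gw\oplus b')_k=(A'y\oplus b')_k=y_k=w_k$. By
\eqref{e:least}, $x\cle w$. Hence $y_k=w_k=x_k$ for $k\neq i$, which proves
the claim. Only one row and one column of the data were changed.
\end{proof}

\subsection{The greatest constrained solution}\label{s:upper}

Put $L=(l_{ij})=\lA^*$, and let $v$ be the greatest vector with $Lv\cle\ux$.
Explicitly, $v_j$ is the greatest $z\cle\ux_j$ such that $l_{ij}z\cle\ux_i$
for all $i$. Since $L(Lv)=Lv\cle\ux$ and $L\cge E$, we have
\begin{equation}\label{e:v}
 \lA v\cle Lv=v\cle\ux .
\end{equation}
Consider the truncated iterative process
\[
 y^{(0)}=O,\qquad y^{(m+1)}=F(y^{(m)}),\qquad\text{where}\quad
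 F(y)=(\uA y\oplus\ub)\wedge v,
\]
and put $g=y^{(n)}$.

\begin{thm}\label{t:upper}
The vector $g$ satisfies $F(g)=g$. The set $\Sigma(\A,\bb)\cap\x$ is nonempty
iff $\lx\oplus\lb\cle g$, and in this case $g$ is its greatest element. The
vector $g$ and, in the nonempty case, data $A\in\A$, $b\in\bb$ with $A^*b=g$
can be found in $O(n^3)$ operations.
\end{thm}

\begin{proof}
First we show that the process stabilizes. By lemma~\ref{l:div}(a), the maps
$f_{ij}(z)=(\ua_{ij}z)\wedge v_i$ preserve finite sums, and
\[
 F(y)_i=(\ub_i\wedge v_i)\oplus\bigoplus_j f_{ij}(y_j).
\]
By induction, $y^{(m)}_i$ is the sum of the terms
\[
 f_{i_0i_1}\circ\dots\circ f_{i_{q-1}i_q}(\ub_{i_q}\wedge v_{i_q})
\]
over all paths $(i_0,\dots,i_q)$ with $i_0=i$ and $q<m$. Since
$f_{ij}(z)\cle\ua_{ij}z$ and $\uA$ is semi-definite, the composition along a
closed path sends each $z$ to an element $\cle z$. Removing a closed part of a
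path therefore cannot decrease its term. For $m\geqslant n$ the sum thus
equals the sum over simple paths, and $F(g)=g$.

Next, every $x\in\Sigma_0$ with $x\cle v$ satisfies $x\cle g$. Indeed, let
$x=A^*b$ with $A\cle\uA$ and $b\cle\ub$. The iterates of $z\mapsto Az\oplus b$
started at $O$ lie below $x$, hence below $v$. If one of them is below $g$,
then the next is below $(\uA g\oplus\ub)\wedge v=g$. So their supremum $x$ is
below $g$.

Now we show that $g\in\Sigma_0$. Clearly $y^{(0)}\in\Sigma_0$, and the
sequence $y^{(m)}$ is nondecreasing. Pass from $y^{(m)}$ to $y^{(m+1)}$ by
changing one coordinate at a time. If $x$ is the current vector just before
coordinate $i$ is changed, then $x\cge y^{(m)}$ and
\[
 x_i=y^{(m)}_i\cle y^{(m+1)}_i\cle(\uA x\oplus\ub)_i .
\]
Thus lemma~\ref{l:raise} applies at each of the $n^2$ steps.

Suppose that $x\in\Sigma(\A,\bb)\cap\x$. Then $\lA x\cle x$, so
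$Lx=x\cle\ux$ and $x\cle v$. Hence $\lx\oplus\lb\cle x\cle g$.

Conversely, suppose that $\lx\oplus\lb\cle g$. We have $\lA g\cle\uA g$, and
$\lA g\cle\lA v\cle v$ by \eqref{e:v}. Hence $\lA g\cle F(g)=g$. By
lemma~\ref{l:lower}, $g\in\Sigma(\A,\bb)$. Also $\lx\cle g\cle v\cle\ux$.

The computation of $L$, $v$ and $g$ takes $O(n^3)$ operations, and so do the
$n^2$ applications of lemma~\ref{l:raise}. It remains to add $\lA$ and $\lb$
to the resulting data, as in the proof of lemma~\ref{l:lower}.
\end{proof}

\begin{cor}
Whether prescribed values of any set of coordinates are taken simultaneously
by an element of $\Sigma(\A,\bb)\cap\x$ can be decided in $O(n^3)$ operations.
If $S$ is a fixed finite divisible semiring, the hull of
$\Sigma(\A,\bb)\cap\x$ can be computed in $O(n^4)$ operations.
\end{cor}

\begin{proof}
Check that each prescribed value $t_k$ lies in $[\lx_k,\ux_k]$, replace this
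interval by $[t_k,t_k]$, and apply the theorem. For finite $S$, doing this for
each single coordinate and each value gives the exact range of every
coordinate.
\end{proof}

\subsection{The lower bound over linearly ordered semirings}\label{s:lower}

As example~\ref{e:small} shows, there may be no least constrained solution, so
each coordinate has to be minimized separately. In this subsection $S$ is
linearly ordered and has least quotients, and $\Sigma(\A,\bb)\cap\x$ is
nonempty. In particular, $\lx\oplus\lb\cle g\cle v$.

To a path $(i_0,\dots,i_m)$ we attach the \emph{labels}
\[
 r_0=\lx_{i_0},\qquad r_{q+1}=\varphi(\ua_{i_qi_{q+1}},r_q).
\]
The label $r_q$ is the least value needed at $i_q$ if the lower constraint at
$i_0$ is to be met along this path. Call the path \emph{admissible} if all its
labels are defined and $r_q\cle v_{i_q}$ for all $q$. Call it \emph{complete}
if, in addition, $r_m\cle\ub_{i_m}$. Its \emph{$k$-cost} is
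$\bigoplus_q l_{ki_q}r_q$.

If $\varphi(a,t)$ is defined and $t'\cle t$, then $\varphi(a,t')$ is defined
and $\varphi(a,t')\cle\varphi(a,t)$. If $i_p=i_q$ with $p<q$, then $r_p$ is at
most the weight of a closed path multiplied by $r_q$, so $r_p\cle r_q$.
Consequently, removing a closed part of a path preserves admissibility and
completeness, and does not increase any of the remaining labels. If there is a
complete path starting at $i$, then there is therefore one of least $k$-cost.
Denote this cost by $\mu_{ki}$.

\begin{thm}\label{t:lowerbound}
All the elements $\mu_{ki}$ are defined, and the hull of
$\Sigma(\A,\bb)\cap\x$ is $[h,g]$, where
\[
 h_k=(\lA^*\lb)_k\oplus\bigoplus_{i=1}^n\mu_{ki}.
\]
Each $h_k$ is the $k$th coordinate of a constrained solution. The vector $h$
can be computed in $O(n^6)$ operations.
\end{thm}

\begin{proof}
Let $x=A^*b$ be a constrained solution, and fix $i$. By theorem~\ref{t:carre}
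and linearity of the order, there is a path $(i_0,\dots,i_m)$ with $i_0=i$
such that $x_i=z_0$, where
\[
 z_q=a_{i_qi_{q+1}}\cdots a_{i_{m-1}i_m}b_{i_m}.
\]
We have $z_q\cle x_{i_q}\cle v_{i_q}$ and $r_0\cle z_0$. If $r_q\cle z_q$ and
$q<m$, then $r_q\cle\ua_{i_qi_{q+1}}z_{q+1}$, so $r_{q+1}$ is defined and
$r_{q+1}\cle z_{q+1}$. Thus the path is complete, and its $k$-cost is at most
$(Lx)_k=x_k$. Since also $L\lb\cle x$, we obtain $h\cle x$.

Now fix $k$. For every $i$ choose a complete path from $i$ of $k$-cost
$\mu_{ki}$. Let $w_j$ be the sum of $\lb_j$ and all labels that these paths
place at $j$, and put $v'=Lw$. Then
\[
 \lx\oplus\lb\cle w\cle v'\cle Lv=v,\qquad Lv'=v',\qquad v'_k=h_k .
\]
Apply theorem~\ref{t:upper} to the constraint $[\lx,v']\subset\x$. It gives a
vector $g'=(\uA g'\oplus\ub)\wedge v'$, and clearly $\lb\cle g'$. On each
chosen path,
\[
 r_m\cle\ub_{i_m}\wedge v'_{i_m},\qquad
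 r_q\cle(\ua_{i_qi_{q+1}}r_{q+1})\wedge v'_{i_q}\quad(q<m).
\]
Backward induction gives $r_q\cle g'_{i_q}$, so $\lx\cle g'$. Hence $g'$ is a
constrained solution, and $h_k\cle g'_k\cle v'_k=h_k$.

It remains to compute one element $\mu_{ki}$ in $O(n^4)$ operations. Let $V$
be a set of nodes containing $i$. We use the following form of the
Bellman--Ford algorithm. Initially $\rho_i=\lx_i$, and $\rho_j$ is undefined
for $j\neq i$. Make $n$ passes through all pairs $(p,j)\in V\times V$.
Whenever $z=\varphi(\ua_{pj},\rho_p)$ is defined, $z\cle v_j$, and either
$\rho_j$ is undefined or $z\prec\rho_j$, set $\rho_j=z$ and make $p$ the
parent of $j$.

Each value $\rho_j$ is the last label of an admissible path from $i$ to $j$ in
$V$. After $q$ passes, $\rho_j$ is defined and is at most the last label of
any such path with at most $q$ arcs, whenever such a path exists. Since simple
paths suffice, the final $\rho_j$ is the least label with which an admissible
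path from $i$ in $V$ reaches $j$.

Whenever $p$ is the parent of $j$, the inequality $\rho_p\cle\ua_{pj}\rho_j$
holds. Suppose that, at an update through $(p,j)$, the node $j$ were equal to
$p$ or were an ancestor of $p$. Combining these inequalities with
$\rho_p\cle\ua_{pj}z$ and semi-definiteness would give $\rho_j\cle z$,
contrary to the update rule. Thus the parents always form a tree rooted at
$i$. By induction along the tree, each path of the final tree starting at $i$
is admissible, with labels at most the corresponding $\rho_j$.

Start with $V=\{1,\dots,n\}$ and repeat the following round while $i\in V$.
Compute $\rho$, and stop if no defined $\rho_j$ satisfies $\rho_j\cle\ub_j$.
Otherwise record
\[
 \tau=\max\{\,l_{kj}\rho_j\mid\rho_j\text{ is defined}\,\}
\]
and delete from $V$ a node at which this maximum is attained.

For each recorded $\tau$ the tree contains a complete path of $k$-cost at most
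$\tau$, so $\mu_{ki}\cle\tau$. On the other hand, fix a complete path from $i$
of $k$-cost $\mu_{ki}$. The procedure cannot stop while this path lies in $V$.
Consider the first round in which one of its nodes, say $j=i_q$, is deleted.
In this round $\tau=l_{kj}\rho_j\cle l_{kj}r_q\cle\mu_{ki}$. Hence $\mu_{ki}$
is the least recorded value. There are at most $n$ rounds, of $O(n^3)$
operations each.
\end{proof}

\begin{remark}
For the vacuous constraint $\x=[O,\uA^*\ub]$ all the $\mu_{ki}$ are $\0$, and
$[h,g]$ is the interval of theorem~\ref{t:LS}. For divisible semirings that
are neither finite nor covered by theorem~\ref{t:lowerbound}, we obtain the
upper bound and the test of the corollary above, but we do not claim a
polynomial algorithm for the lower bound.
\end{remark}

\section{Necessity of divisibility}

In subsections~\ref{s:system} and~\ref{s:hard}, $S$ is an arbitrary idempotent
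semiring. All square coefficient matrices used there are nilpotent, so their
closures are finite sums and each Bellman equation has exactly one solution.

\subsection{The Bellman system of a Boolean formula}\label{s:system}

A formula $\Phi$ in conjunctive normal form is \emph{monotone} if each clause
is either \emph{positive} (no variable is negated) or \emph{negative} (all
variables are negated). We identify a clause with its nonempty set of
variables. Satisfiability of monotone formulas is $NP$-complete \cite{GJ}.

Fix $\alpha\in S$ and rows $\beta,y\in\Mat_{1s}(S)$ such that
$y\cle x:=\alpha\beta$. Given $\Phi$, we form an interval Bellman equation in
which the rows of the unknown matrix are named $Q$, $U_j$, $Z_j$, $W_j$, $Y_P$
and $Y_N$. Here $j$ runs over the variables, $P$ over the positive clauses and
$N$ over the negative ones. The equations and constraints are
\begin{align*}
 Q&=\beta, & Q&\in[\beta,\beta],\\
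 U_j&=d_jQ, & U_j&\in[O,\beta],\\
 Z_j&=\alpha U_j\oplus y, & Z_j&\in[O,x],\\
 W_j&=c_jZ_j, & W_j&\in[O,y],\\
 Y_P&=\textstyle\bigoplus_{j\in P}U_j, & Y_P&\in[\beta,\beta],\\
 Y_N&=\textstyle\bigoplus_{j\in N}W_j, & Y_N&\in[y,y].
\end{align*}
The only uncertain coefficients are $c_j,d_j\in[\0,\1]$, and each of them
occurs once. We call the system \emph{consistent} if its constrained solution
set is nonempty. Put $d_P=\bigoplus_{j\in P}d_j$ and
$c_N=\bigoplus_{j\in N}c_j$.

\begin{lm}\label{l:system}
If $\Phi$ is satisfiable, then the system is consistent. If the system is
consistent, then there are $c_j,d_j\cle\1$ such that, for all $j$, $P$ and
$N$,
\begin{equation}\label{e:rel}
 c_j\alpha d_j\beta\cle y,\qquad d_P\beta=\beta,\qquad y\cle c_Nx .
\end{equation}
\end{lm}

\begin{proof}
Given a satisfying assignment, take $(d_j,c_j)=(\1,\0)$ for true variables and
$(d_j,c_j)=(\0,\1)$ for false ones. Then $(U_j,Z_j,W_j)$ equals $(\beta,x,O)$
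or $(O,y,y)$, respectively, and all constraints hold.

The first relation in \eqref{e:rel} follows from $W_j\cle y$, and the second
from $Y_P=\beta$. The third follows from $Y_N=y$ and $Z_j\cle x$.
\end{proof}

\subsection{$NP$-hardness of the consistency problem}\label{s:hard}

In a general semiring, the coefficients of a consistent system need not be
$\0$ or $\1$, and a sum need not equal one of its terms. So a truth assignment
cannot simply be read off from a solution. Instead, we multiply the relations
\eqref{e:rel} over all clauses and show that, if $\Phi$ is unsatisfiable, they
force a divisibility relation in $S$.

\begin{thm}\label{t:hard}
Fix an idempotent semiring $S$ and an integer $s\geqslant1$. If $s\geqslant2$
or $S$ is not divisible, then deciding whether $\Sigma(\A,\B)\cap\X$ is
nonempty is $NP$-hard. This holds even if $\uA$ is nilpotent and all bounds of
all intervals are taken from a fixed set of at most four elements of $S$.
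\end{thm}

\begin{proof}
We distinguish two cases according to the following weak form of
commutativity:
\begin{quote}
(W)\quad For every row $x\in\Mat_{1s}(S)$ and every $R\in\Mat_{ss}(S)$ with
$R\cle E$, there are $m\geqslant1$ and a scalar $e\cle\1$ such that
$xR^m\cle ex\cle xR$.
\end{quote}
In each case we choose $\alpha$, $\beta$ and $y$, independently of $\Phi$, so
that \eqref{e:rel} is impossible when $\Phi$ is unsatisfiable. By
lemma~\ref{l:system}, this gives the required reduction.

\emph{Case 1: condition \textup{(W)} fails for some $x$ and $R$.} This
includes every $s\geqslant2$. Indeed, for such $s$ we take $x=(\1,\dots,\1)$
and $R=\mathrm{diag}(\1,\0,\dots,\0)$, and (W) would give $\1\cle e\cle\0$.

Put $\alpha=\1$, $\beta=x$ and $y=xR$. Suppose that \eqref{e:rel} holds and
$\Phi$ is unsatisfiable. Let $N_1,\dots,N_m$ and $P_1,\dots,P_l$ be the
negative and the positive clauses; both lists are nonempty. The inequalities
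$xR\cle c_Nx$ give $xR^m\cle c_{N_1}\cdots c_{N_m}x$ by induction. Since
$d_Px=x$, it follows that
\[
 xR^m\cle c_{N_1}\cdots c_{N_m}\,d_{P_1}\cdots d_{P_l}\,x .
\]
Expand the scalar factor on the right into monomials
$c_{i_1}\cdots c_{i_m}d_{j_1}\cdots d_{j_l}$ with $i_q\in N_q$ and
$j_q\in P_q$. In each monomial the sets $\{i_1,\dots,i_m\}$ and
$\{j_1,\dots,j_l\}$ intersect. Otherwise, making exactly the variables
$j_1,\dots,j_l$ true would satisfy $\Phi$. If $j$ is a common element, then
deleting the other factors shows that the monomial is $\cle c_jd_j$.

Put $e=\bigoplus_jc_jd_j\cle\1$. We have shown that $xR^m\cle ex$. The first
relation in \eqref{e:rel} gives $ex\cle y=xR$. This contradicts the choice of
$x$ and $R$.

\emph{Case 2: condition \textup{(W)} holds.} Then $s=1$, so $S$ is not
divisible. Choose $y\cle x$ in $S$ for which \eqref{e:div} fails, and put
$\alpha=x$ and $\beta=\1$. Suppose again that \eqref{e:rel} holds and $\Phi$
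is unsatisfiable. By (W) there are $e_j\cle\1$ and $m\geqslant1$ such that
\[
 xd_j^{\,m}\cle e_jx\cle xd_j\qquad\text{for all }j.
\]
One exponent serves for all $j$ because the powers of $d_j$ are nonincreasing.

We have $d_P=\1$. Every monomial in the expansion of $(d_P)^{m|P|}$ contains
some $d_j$, $j\in P$, at least $m$ times, and so is $\cle d_j^{\,m}$. Hence
$\bigoplus_{j\in P}d_j^{\,m}=\1$. Multiplying these equalities over the
positive clauses $P_1,\dots,P_l$, we express $\1$ as a sum of monomials
\[
 \tau=d_{j_1}^{\,m}\cdots d_{j_l}^{\,m},\qquad j_q\in P_q .
\]
Fix one such monomial. Making exactly the variables $j_1,\dots,j_l$ true
satisfies all positive clauses. So some negative clause $N$ is contained in
$\{j_1,\dots,j_l\}$. Then $\tau\cle d_j^{\,m}$ for all $j\in N$, and
\[
 y\tau\cle c_Nx\tau\cle\bigoplus_{j\in N}c_jxd_j^{\,m}
 \cle\bigoplus_{j\in N}c_je_jx\cle cx,
 \qquad\text{where } c=\bigoplus_{\text{all }j}c_je_j\cle\1 .
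\]
Summing over $\tau$ gives $y\cle cx$. On the other hand,
$c_je_jx\cle c_jxd_j\cle y$ for every $j$ by \eqref{e:rel}. Thus $y=cx$,
contrary to the choice of $x$ and $y$.

The bounds used in the reduction belong to $\{\0,\1\}$ if $s\geqslant2$, and
to $\{\0,\1,x,y\}$ if $s=1$.
\end{proof}

\subsection{Criterion for exact solution under constraints}\label{s:criterion}

Theorem~\ref{t:LS} shows that, without constraints, the upper bound of the
hull is itself a solution and is easy to compute. We can now say exactly when
this remains true under constraints.

\begin{thm}\label{t:main}
Let $S$ be a $b$-complete idempotent semiring, and let $s\geqslant1$. The
following conditions are equivalent:
\begin{itemize}
\item[\textup{(i)}] $s=1$ and $S$ is divisible;
\item[\textup{(ii)}] every nonempty set
$\Sigma(\A,\B)\cap\X\subset\Mat_{ns}(S)$, for every $n$, has a greatest
element.
\end{itemize}
If they hold, then $O(n^3)$ operations suffice to decide whether such a set is
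nonempty and to find its greatest element. If they fail, then deciding
nonemptiness is $NP$-hard.
\end{thm}

\begin{proof}
In view of theorems~\ref{t:upper} and~\ref{t:hard}, it remains to show that
(ii) implies (i). If (i) fails, then there are rows $y\cle x$ of length $s$
such that $y\neq cx$ for all $c\cle\1$. For $s\geqslant2$ we may take
$x=(\1,\dots,\1)$ and $y=(\1,\0,\dots,\0)$. Consider the system
\[
 X_1=B_1,\quad X_2=cX_1,\qquad B_1\in[y,x],\quad c\in[\0,\1],
\]
with the constraints $X_1\in[y,x]$ and $X_2\in[O,y]$. Both $(X_1,X_2)=(x,O)$
and $(X_1,X_2)=(y,y)$ are constrained solutions. A greatest one would have to
be $(x,y)$, which is not a solution.
\end{proof}

\begin{cor}
Let $S$ be a $b$-complete idempotent semiring that is finite, or is linearly
ordered and has least quotients. If $s=1$ and $S$ is divisible, then the exact
hull of $\Sigma(\A,\B)\cap\X$ can be computed in polynomially many operations.
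Otherwise its computation is $NP$-hard.
\end{cor}

\begin{proof}
Combine theorem~\ref{t:main} with theorem~\ref{t:lowerbound} and the corollary
to theorem~\ref{t:upper}.
\end{proof}

\section{A generalization: Finite positive semirings}

Theorem~\ref{t:LS} was extended in \cite{LS} to \emph{positive} semirings.
These are semirings with a partial order $\cle$ for which $\0$ is the least
element and both operations are monotone. Divisibility is again defined by
\eqref{e:div}. In a finite positive semiring the iterates of
$X\mapsto AX\oplus B$ started at $O$ reach the least solution after at most
$ns|S|$ steps. We define $\Sigma(\A,\B)$ as the set of these least solutions.

\begin{thm}
Fix a finite positive semiring $S$ and an integer $s\geqslant1$. If $s=1$ and
$S$ is divisible, then the hull of $\Sigma(\A,\B)\cap\X$ can be computed in
$O(n^4)$ operations. Otherwise, deciding whether this set is nonempty is
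$NP$-complete.
\end{thm}

\begin{proof}
The problem is in $NP$, with the pair $(A,B)$ as a certificate.

If $S$ is idempotent, then its order is the canonical one. Indeed, $x\cle y$
gives $y\cle x\oplus y\cle y\oplus y=y$, and $x\oplus y=y$ gives
$x=x\oplus\0\cle y$. In this case the assertions have already been proved.

Next, a divisible $S$ is idempotent. The sum $\omega$ of all elements is the
greatest element, and $\omega\omega=\omega$. Writing $\1=c\omega$, we get
$\omega=c\omega\omega=c\omega=\1$. Hence $\1\oplus\1=\1$.

It remains to prove hardness when $\1\oplus\1\neq\1$. It is $NP$-complete to
decide whether a family of three-element sets has an \emph{exact transversal},
that is, a set meeting each member in exactly one element (one-in-three
satisfiability without negations \cite{Schaefer,GJ}). Given such a family,
introduce an unknown $t_j=b_j\in[\0,\1]$ for each element $j$. For each member
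$C$ introduce an unknown $t_C=\bigoplus_{j\in C}t_j$, constrained to equal
$\1$. Any further columns are set to zero. An exact transversal gives a
constrained solution with values $\0$ and $\1$.

Suppose that there is a constrained solution but no exact transversal. Let
$m=|S|$, and expand $\1=(\prod_Ct_C)^m$ into a sum of monomials
$\tau=\tau_1\cdots\tau_m$, where each $\tau_q$ contains one factor from each
member $C$. Fix a monomial. Its $m+1$ partial products
\[
 \1\cge\tau_1\cge\tau_1\tau_2\cge\dots\cge\tau
\]
cannot all be distinct. Hence $\pi\tau_q=\pi$ for some $q$, where
$\pi=\tau_1\cdots\tau_{q-1}$. For every factor $t_j$ of $\tau_q$ we have
$\pi\cge\pi t_j\cge\pi\tau_q=\pi$, so $\pi t_j=\pi$.

The indices of these factors meet every member of the family. They do not form
an exact transversal, so some member $C$ contains two of them. Then
$\pi=\pi t_C\cge\pi\oplus\pi$. Multiplying on the right by
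$\tau_q\cdots\tau_m$ gives $\tau\cge\tau\oplus\tau$. Summing over all
monomials, we obtain $\1\cge\1\oplus\1\cge\1$, a contradiction.
\end{proof}

\begin{remark}
For infinite positive semirings, failure of idempotency need not cause
hardness. Over the nonnegative reals, let $s=1$ and let the spectral radius of
$\uA$ be less than one. By the Oettli--Prager theorem \cite{OP},
$\Sigma(\A,\bb)$ is the polyhedron
$\{\,x\geqslant0\mid\lA x+\lb\leqslant x\leqslant\uA x+\ub\,\}$, so the
constrained hull is found by linear programming.
\end{remark}

\end{document}
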